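# How far can the landscape bend? Optimal losses for BBP transitions at initialization in quadratic networks

Claude

*Autonomous unpublished manuscript*

## Abstract

At a random initialization, the Hessian of a quadratic network can have low-lying eigenvectors correlated with a teacher of width $p^*$. Annesi, Bocchi and Cammarota found that, for a family of weighted square losses, the threshold of this Baik–Ben Arous–Péché (BBP) transition approaches the weak-recovery value $p^*/2$ as the student width $p$ diverges. We determine how much a different loss can achieve, for Gaussian inputs and fixed widths in the high-dimensional limit. For every $p$ and $p^*$ we give the exact optimal threshold and overlap over all losses that are monotone on each side of a minimum at the label and satisfy a mild regularity condition. We do the same for the convex losses in this class, where a weighted hinge is optimal at every sample size. Both thresholds exceed $p^*/2$ at every finite width, by an amount of order $p^{-3/2}$. For weighted square losses the smallest gap is of order $1/p$, and we compute the constants in both rates. Finally, for any even, twice continuously differentiable activation that is not quadratic, a gap to the optimal spectral threshold persists at large width, whatever the twice continuously differentiable loss.

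## 1 Introduction

The curvature of a loss landscape at a random point can carry information about a planted signal. As the number of samples per dimension $\alpha$ grows, eigenvalues may leave the lower edge of the Hessian spectrum, with eigenvectors correlated with the signal. This is an instance of the BBP transition [2]. Its role in the early dynamics of phase retrieval was studied by Bonnaire, Biroli and Cammarota [3].

Annesi, Bocchi and Cammarota [1] considered a quadratic student with $p$ units, a quadratic teacher with $p^*$ units, and the losses
$$\ell_a(y,\hat y)=\frac{(y-\hat y)^2}{2(a+y)}.\tag{1}$$
Using a diagrammatic calculation, they found that width usually lowers the threshold and can make the transition discontinuous (see also [4]). The threshold tends to $p^*(1+a)/2$ as $p\to\infty$, and hence to the weak-recovery value $p^*/2$ as $a\to0$. This leaves open whether the width is needed, or whether it only compensates for the choice (1).

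For spectral methods, where the weight of each sample can be chosen freely, the corresponding design problem is solved. Building on Lu and Li [5], Mondelli and Montanari [6] found the optimal threshold for single-index models, and Luo, Alghamdi and Lu [7] found the optimal overlap. Multi-index models are treated in [8, 9], and general bounded matrix-valued weights by Krzakala, Mergny and Piccolo [10]. The benchmark that this theory gives here is $p^*/2$, whatever the student width. Montanari and Wang [11] compute Hessian thresholds along gradient descent for a given loss and activation, at width one and at large width. They ask how the gap to the optimum depends on these choices.

We answer this question at initialization for quadratic networks, by optimizing over the loss. Our optimization uses the Cauchy–Schwarz argument of [6, 7]. The new difficulty is that the weights in a Hessian are not free. They are second derivatives of a function minimized at the label, so they obey a sign constraint and an integral constraint. We show that these two constraints determine the optimum exactly.

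The answer is a formula for the best threshold and overlap at every pair $(p,p^*)$, over the regular unimodal losses defined in Section 2 and over the convex ones among them. For $p^*=1$, a single unit with the best convex loss has threshold $0.540$, so width can save less than $8\%$ of the samples. The remaining gap never closes at finite width in these classes. We also show that, among even $C^2$ activations, only a quadratic one can approach the optimal threshold at large width. For a smoothed absolute value, width can raise the best threshold by an arbitrarily large factor.

## 2 The model

There are $M$ independent inputs $\mathbf x^\mu\sim\mathcal N(0,I_N/N)$, with $M/N\to\alpha$. The teacher weights $\mathbf w_l^*$ and student weights $\mathbf w_k$ are independent and uniform on the sphere of radius $\sqrt N$. With $u_l=\mathbf w^*_l\cdot\mathbf x$ and $\lambda_k=\mathbf w_k\cdot\mathbf x$, the outputs are
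$$y=\frac1{p^*}\sum_{l=1}^{p^*}u_l^2,\qquad \hat y=\frac1p\sum_{k=1}^p\lambda_k^2 .$$
Let $\mathcal H\in\mathbb R^{pN\times pN}$ be the Hessian of $\sum_\mu\ell(y^\mu,\hat y^\mu)$ in the student weights. The widths and the loss are fixed as $N\to\infty$, and limits of random quantities are in probability. In limiting formulas, $u$ and $\lambda$ are independent standard Gaussian vectors. Thus $y$ and $\hat y$ are independent, with densities $f_{p^*}$ and $f_p$, where $f_n$ is the density of $\chi^2_n/n$.

We call a measurable loss **faithful** if, for every $y>0$:

1. $s\mapsto\ell(y,s)$ is continuous, nonincreasing on $[0,y]$ and nondecreasing on $[y,\infty)$;
2. $\partial_s\ell$ is locally Lipschitz on $(0,\infty)\setminus\{y\}$;
3. if $p=1$, then $\partial_s\ell$ is bounded near $s=0$.

The Hessian then exists almost surely. No growth condition is imposed. The class contains the square, absolute, Huber and quantile losses, with arbitrary nonnegative label-dependent weights. Condition 3 excludes a cusp at $\lambda=0$, whose curvature the Hessian would not see.

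Let $\mathbf v_1,\mathbf v_2,\dots$ be orthonormal eigenvectors of $\mathcal H$ in order of increasing eigenvalue. The basis of each multiple eigenspace is drawn uniformly at random. With $\Pi$ the projector onto $\mathbb R^p\otimes\mathrm{span}\{\mathbf w_l^*\}$, set
$$Q_N(k)=\frac1{pp^*}\sum_{i\le k}\|\Pi\mathbf v_i\|^2 .$$
If the $pp^*$ lowest eigenvectors each have overlap $m$ with the teacher, as in [1], then $Q_N(pp^*)=m^2$.

A loss is **informative at $\alpha$** if $Q_N(k_N)\not\to0$ for some $k_N=o(N)$. Allowing this many eigenvectors strengthens the lower bounds. It also prevents outliers aligned with the student's own weights from masking the signal.

The **threshold** of a class of losses is the infimum of the values of $\alpha$ at which one of its members is informative. We write $\alpha_{\rm f}$ for faithful losses and $\alpha_{\rm c}$ for faithful losses convex in $\hat y$. We write $\alpha_{\rm sq}$ for the weighted square losses $w(y)(y-\hat y)^2/2$ with $w\ge0$.

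## 3 Results

All proofs are in the appendices. Appendices A and B contain the random matrix analysis, and Appendices C–E prove the three theorems.

### 3.1 Optimal BBP transition

Define
$$\omega_{\rm c}(y)=\mathbb P\big[(y-1)(y-\hat y)>0\,\big|\,y\big],\qquad 
\omega_{\rm f}(y)=\omega_{\rm c}(y)+\frac1p\,\mathbb P\big[1<y<\hat y\,\big|\,y\big].$$
For $\bullet\in\{{\rm c},{\rm f}\}$, let
$$V_\bullet(q)=\mathbb E\left[\omega_\bullet(y)\,\frac{(1-q)(y-1)^2}{1+q(y-1)}\right],\qquad 0\le q\le1 .$$
This function is continuous and strictly decreasing, with $V_\bullet(1)=0$. Let $q_\bullet(\alpha)$ be the root of $\alpha V_\bullet(q)=1$ if $\alpha V_\bullet(0)>1$, and zero otherwise.

**Theorem 1.** *Fix $p,p^*\ge1$ and $\alpha>0$. Consider either the faithful losses ($\bullet={\rm f}$) or the convex faithful losses ($\bullet={\rm c}$).*

*(i) For every loss in the class and every $k_N=o(N)$, we have $Q_N(k_N)\le q_\bullet(\alpha)+o(1)$.*

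*(ii) For every $\varepsilon>0$, some loss in the class satisfies $Q_N(p(p+p^*))\ge q_\bullet(\alpha)-\varepsilon$ with probability tending to one. It can be chosen smooth in $\hat y$, with unique minimizer $\hat y=y$, and strictly convex when $\bullet={\rm c}$.*

*(iii) The convex loss*
$$\ell_\star(y,\hat y)=\frac{\big[(y-1)(y-\hat y)\big]_+}{y}\tag{2}$$
*satisfies $Q_N(pp^*)\to q_{\rm c}(\alpha)$ for every $\alpha$.*

*In particular,*
$$\frac1{\alpha_{\rm c}}=\frac2{p^*}-\mathbb E\big[(y-1)^2\,\mathbf 1\{y\text{ lies between }1\text{ and }\hat y\}\big],\tag{3}$$
$$\frac1{\alpha_{\rm f}}=\frac1{\alpha_{\rm c}}+\frac1p\,\mathbb E\big[(y-1)^2\,\mathbf 1\{1<y<\hat y\}\big],\tag{4}$$
*and $p^*/2<\alpha_{\rm f}<\alpha_{\rm c}$ for every finite $p$.*

Formula (3) has a direct interpretation. The optimal spectral method gives a sample the weight $1-1/y$, which has the sign of $y-1$. The negative slope of a faithful loss has the sign of $y-\hat y$. These signs conflict exactly when $y$ lies between $1$ and $\hat y$, and the best a convex loss can do is discard those samples. A nonconvex loss can still use one of the $p$ directions of such a sample, but only when $y>1$.

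Evaluating the integrals gives the following values.

| | $p^*/2$ | $\alpha_{\rm f}$ | $\alpha_{\rm c}$ |
|---|---|---|---|
| $p=p^*=1$ | 0.5 | 0.524 | 0.540 |
| $p=p^*=2$ | 1 | 1.070 | 1.089 |

For comparison, a numerical evaluation of the equations of [1] at $p=p^*=1$ gives about $1.1$ for the best $a$.

**Large overparametrization.** Theorem 1 also fixes the rate at which width can close the gap.

**Theorem 2.** *For fixed $p^*$ and $p\to\infty$,*
$$\alpha_{\rm c}-\frac{p^*}2\ \sim\ \alpha_{\rm f}-\frac{p^*}2\ \sim\ \frac{2(p^*)^2f_{p^*}(1)}{3\sqrt\pi}\;p^{-3/2},
\qquad
\alpha_{\rm sq}-\frac{p^*}2\ \sim\ \frac{11\,p^*(p^*+2)}{18\,p}.$$
*The last relation also holds for the threshold of the subfamily $\{\ell_a:a>0\}$.*

So no reweighting of the square loss improves on (1) at leading order, whereas the hinge improves the exponent.

### 3.2 Other even activations

Now let $y=\frac1{p^*}\sum_l\sigma_*(u_l)$ and $\hat y=\frac1p\sum_k\sigma(\lambda_k)$, with $\sigma_*$ even and measurable, and $\sigma$ even and $C^2$. Put
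$$\psi(y)=\mathbb E[u_1^2\mid y]-1,\qquad \Delta=\mathbb E\,\psi^2,$$
and assume $\Delta>0$. The optimal spectral threshold for this teacher is $1/\Delta$ [6, 8]. For the quadratic teacher, $\psi=y-1$ and $\Delta=2/p^*$.

**Theorem 3.** *Consider all measurable losses that are $C^2$ in $\hat y$, faithful or not.*

*(i) If $\sigma''$ is not constant, there is $\delta>0$, depending only on $\sigma$ and the teacher, such that at every width $p$ a loss can be informative only if*
$$1/\alpha\le\Delta-\delta+5/\sqrt p .$$

*(ii) Let $p^*=1$ and $\varepsilon>0$. Let $\sigma=\sigma_*$ be smooth and even, equal to $x^2$ near $0$, affine on $[\varepsilon,\infty)$, and with $\sigma'>0$ on $(0,\infty)$. At $p=1$, some smooth faithful loss is informative at each $\alpha\ge0.524$. At width $p$, no loss is informative when*
$$\alpha<\frac{p}{2(1+p\varepsilon)} .$$

For $\varepsilon\le1/4$, every student with $p\ge2$ in (ii) has threshold at least $2/3$. It is therefore worse than the one-unit student, whichever loss it uses.

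## 4 Conclusion and Discussion

We have optimized the BBP transition at the lower edge of the initial Hessian over the choice of loss. There are three main conclusions.

**The loss can replace most of the width.** In phase retrieval, one unit trained with (2) has a threshold within $8\%$ of the optimum. Most of the gain from width found in [1] can thus be obtained by changing the loss.

**The remaining gap has an exact cost in width.** For quadratic networks, coming within $\varepsilon$ of $p^*/2$ requires width of order $\varepsilon^{-2/3}$ with the best faithful loss. It requires width of order $\varepsilon^{-1}$ with the best weighted square loss.

**Among even $C^2$ activations, optimality at large width requires a quadratic.** Width averages out the fluctuations of $\hat y$. It does not average out the factor $\sigma''(\lambda_k)$ in the curvature seen by each unit.

These results concern the Hessian at initialization, with $N\to\infty$ taken first. They do not cover finite-size effects [1, 4], activations that are not even, or the success of gradient descent. It would be interesting to know whether (2) also lowers the dynamical thresholds studied in [3, 11].

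## A Resolvent Approach

The equations of this appendix were derived diagrammatically in [1], and rigorous versions for bounded weights are in [5, 6, 10]. A lower bound over all losses needs them without any moment assumption, so we give a proof. We work in the general setting of Section 3.2.

Set $T=-\frac p2\nabla^2_\lambda\,\ell(y,\hat y(\lambda))$, so that
$$A:=-\tfrac p2\mathcal H=\sum_\mu T_\mu\otimes\mathbf x^\mu\mathbf x^{\mu\top}.$$
The lowest eigenvectors of $\mathcal H$ are the top eigenvectors of $A$. For every signed permutation matrix $O$ we have $T(y,O\lambda)=OT(y,\lambda)O^\top$. The label $y$ is invariant under signed permutations of $u$, and $1+\psi>0$ almost surely.

Let $c$ be a uniformly chosen eigenvalue of $T$, and put
$$h(x)=\frac x{1-x},\qquad \Phi(\gamma)=\alpha\,\mathbb E[\psi\,h(\gamma c)].$$
Let $\nu_N$ be the probability measure that gives mass $\|\Pi\mathbf v_i\|^2/(pp^*)$ to the eigenvalue of $A$ at $\mathbf v_i$.

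**Proposition 4.** *The empirical spectral distribution of $A$ and the measure $\nu_N$ converge weakly to deterministic probability measures $\rho$ and $\nu$. For $\operatorname{Im}z>0$, the transform $g(z)=\int(z-x)^{-1}d\rho(x)$ is the unique solution with $\operatorname{Im}g<0$ of*
$$z=Z(g):=\frac{1+\alpha\,\mathbb E\,h(gc)}{g}.\tag{5}$$
*It satisfies $\alpha\mathbb E|h(gc)|^2<1$. The transform of $\nu$ is $\tilde g=g/(1-\Phi(g))$.*

We condition on the weights, and may assume that their Gram matrix divided by $N$ tends to $I_r$, where $r=p+p^*$. Choose coordinates by Gram–Schmidt, starting with the teacher weights and then the student weights. Write $\mathbf x^\mu=(\xi_\mu/\sqrt N,\,b_\mu)$ with $\xi_\mu\sim\mathcal N(0,I_r)$.

The pre-activations are $\zeta_\mu=(u^\mu,\lambda^\mu)=L_N\xi_\mu$, with $L_N\to I_r$. Hence $T_\mu$ is even in $\xi_\mu$ and independent of $B=(b_1,\dots,b_M)$. Its law converges in total variation to that of $T$. Fix $z$ with $\eta=\operatorname{Im}z>0$.

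### A.1 Spectrum bulk

Let $A^b=\sum_\mu T_\mu\otimes b_\mu b_\mu^\top$ and $R=(z-A^b)^{-1}$. Let $G_N$ be the $p\times p$ matrix of block traces of $R$, divided by $N$. By interlacing, $A$ and $A^b$ have the same limiting spectral distribution.

The samples with $\|T_\mu\|\le L$ contribute to $A^b$ a matrix of norm at most $L\|B\|^2$, and $\|B\|\le2+\sqrt\alpha$ with high probability. For large $L$, the other samples contribute a matrix whose rank is an arbitrarily small fraction of $N$. The mean spectral distributions are therefore tight. Pass to a subsequence along which they converge, and let $g$ be the transform of the limit. Then $\operatorname{Im}g<0$.

Changing one sample changes $R$ by a matrix of rank at most $2p$ and norm at most $2/\eta$. It thus changes $G_N$ by $O(1/N)$, and the Efron–Stein inequality gives $G_N-\mathbb EG_N\to0$. A maximal coupling makes the $\zeta_\mu$ standard Gaussian while changing $o(N)$ samples on average. After this change, $\mathbb EG_N$ commutes with all signed permutations, so it is scalar. Hence $G_N\to gI_p$.

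Let $R_\mu$ be the resolvent without sample $\mu$, and let $\Gamma_\mu=(I_p\otimes b_\mu)^\top R_\mu(I_p\otimes b_\mu)$. The Hanson–Wright inequality and the same rank bound give $\max_\mu\|\Gamma_\mu-gI_p\|\to0$.

Define $K(T,\Gamma)=T(I-\Gamma T)^{-1}$. If $\operatorname{Im}\Gamma\preceq-\delta I$, then $\|K(T,\Gamma)\|\le1/\delta$ for every real symmetric $T$. For invertible $T$ this follows from $K=(T^{-1}-\Gamma)^{-1}$, and the general case follows by continuity. Since
$$K(T,\Gamma)-K(T,\Gamma')=K(T,\Gamma)(\Gamma-\Gamma')K(T,\Gamma'),$$
we obtain, with no bound on the $T_\mu$,
$$\max_\mu\|K(T_\mu,\Gamma_\mu)-K(T_\mu,gI)\|\to0.\tag{6}$$

The Woodbury identity gives $\operatorname{Tr}(zR-I)=\sum_\mu\operatorname{Tr}[K(T_\mu,\Gamma_\mu)\Gamma_\mu]$. Dividing by $pN$ and using (6) and the law of large numbers yields (5). The imaginary part of (5) reads
$$\eta=\frac{|\operatorname{Im}g|}{|g|^2}\big(1-\alpha\mathbb E|h(gc)|^2\big),$$
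so every solution in the lower half-plane has $\alpha\mathbb E|h(gc)|^2<1$. Subtracting the equations for two distinct solutions gives $\alpha\mathbb E[h(gc)h(g'c)]=1$, which contradicts Cauchy–Schwarz. The solution is therefore unique, and the full sequence converges.

### A.2 Signal block

Write $A^b=\mathbf B\mathbf T\mathbf B^\top$, where $\mathbf T=\mathrm{diag}(T_1,\dots,T_M)$ and $\mathbf B$ has column blocks $I_p\otimes b_\mu$. By the Schur complement formula, the $pr\times pr$ corner of $(z-A)^{-1}$ is $(z-\Sigma_N(z))^{-1}$, where
$$\Sigma_N(z)=\frac1N\sum_{\mu,\mu'}\mathbf K_{\mu\mu'}\otimes\xi_\mu\xi_{\mu'}^\top,\qquad \mathbf K=\mathbf T+\mathbf T\mathbf B^\top R\,\mathbf B\mathbf T .$$

We first show that $\|\mathbf K\|=O(1)$ with high probability. If $d=\mathbf Ke$, then $d=\mathbf Te'$ with $e'=e+\mathbf B^\top\mathbf Bd/z$. Since $d^*e'$ is real,
$$\|\mathbf Bd\|^2\le|z|^2\eta^{-1}\|d\|\,\|e\|.\tag{7}$$
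Choose $L$ so that, with high probability, at most $N/16$ samples have $\|T_\mu\|>L$. The corresponding columns of $B$ have least singular value at least $1/2$ with high probability, because $B$ is independent of $\mathbf T$. Split $d=d_>+d_\le$ according to whether $\|T_\mu\|>L$. Then
$$\|d_\le\|\le L\|e'\|,\qquad \|d_>\|\le2\big(\|\mathbf Bd\|+\|B\|\,\|d_\le\|\big).$$
Thus $\|d\|\le C(\|e\|+\|\mathbf Bd\|)$, and (7) gives $\|d\|\le C'\|e\|$.

Multiplying the $\xi_\mu$ by independent random signs changes neither the law of the model nor $\mathbf K$. Averaged over these signs, each entry of the sum over $\mu\ne\mu'$ in $\Sigma_N$ has second moment at most
$$CN^{-2}\|\mathbf K\|_F^2\max_\mu|\xi_\mu|^4=O(\log^2N/N).$$
The diagonal blocks are $\mathbf K_{\mu\mu}=K(T_\mu,\Gamma_\mu)$. By (5) and (6),
$$z-\Sigma_N(z)\to\frac1g\Big(I-\alpha\,\mathbb E\big[h(gT)\otimes(\zeta\zeta^\top-I_r)\big]\Big).\tag{8}$$

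By symmetry, $\mathbb E[u\mid y]=0$, $\mathbb E[uu^\top\mid y]=(1+\psi)I$, and $\mathbb E[h(gT)\mid y]$ is scalar. So the limit splits into a teacher block and a student block, and the teacher block is $g^{-1}(1-\Phi(g))I$. The transform of $\nu_N$ therefore converges to $\tilde g$.

Finally, as $z=i\eta\to i\infty$, the variable $h(gc)$ tends to zero almost surely and is bounded in $L^2$. Hence $\Phi(g)\to0$ and $z\tilde g(z)\to1$, so $\nu$ is a probability measure. ∎

## B Conditions for the BBP Transition

Call $\gamma>0$ **admissible** if $\operatorname{ess\,sup}\gamma c<1$. In that case $h(\gamma c)$ is bounded and has the sign of $c$.

**Lemma 5.** *For each loss and each $\alpha$ there is $q\in[0,1]$ such that $Q_N(k_N)\le q+o(1)$ for all $k_N=o(N)$, with the following property. If $q>0$, there are admissible $\gamma_n$ and numbers $q_n\in(0,1)$ tending to $q$ such that $h_n=h(\gamma_nc)$ satisfies*
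$$\alpha\,\mathbb E\Big[2\psi h_n-\frac{1+q_n\psi}{1-q_n}\,h_n^2\Big]\to1.\tag{9}$$
*In particular, an informative loss satisfies*
$$\frac1\alpha\le\Delta-\inf_{\gamma\text{ admissible}}\mathbb E\big(h(\gamma c)-\psi\big)^2.\tag{10}$$

*Proof.* Let $z_+=\sup\operatorname{supp}\rho$. If $z_+=\infty$, the top $k_N$ eigenvalues of $A$ diverge. Since $\nu$ is a probability measure, we can take $q=0$.

Suppose $z_+<\infty$. On $(z_+,\infty)$ the function $g$ is positive and decreases to zero. Fatou's lemma gives $\mathbb Eh(\gamma c)^2\le1/\alpha$ for every $\gamma$ in its range. Hence, for real $z>z_+$,
$$\mathbb E\int_0^{g(z)}h(\gamma c)^2\,d\gamma<\infty .$$
The inner integral diverges when $g(z)c\ge1$, so $g(z)c<1$ almost surely. Applying this at a slightly smaller $z$ shows that $g(z)$ is admissible. Equation (5) and the function $D=1/\tilde g=(1-\Phi(g))/g$ therefore extend analytically across $(z_+,\infty)$.

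Suppose first that $\rho$ has an atom at $z_+$. Since $|zg(z)|\le1+\sqrt\alpha$ by (5), we have $z_+=0$. As $z\downarrow0$ we have $g(z)\to\infty$, which forces $c\le0$, and (5) gives $\rho(\{0\})=1-\alpha\mathbb P(c\ne0)$. Then $A\preceq0$, and its kernel has dimension at least
$$pN-\sum_\mu\operatorname{rank}T_\mu=\big(\rho(\{0\})+o(1)\big)pN.$$
The first $k_N$ eigenvectors are uniformly distributed in this kernel, so we can again take $q=0$.

In the remaining case, set $q=\nu([z_+,\infty))$. For each $\varepsilon>0$, the top $k_N$ eigenvalues exceed $z_+-\varepsilon$ with high probability. Thus $Q_N(k_N)\le q+o(1)$.

Write $h=h(g(z)c)$ for $z>z_+$. Differentiating (5) gives $-g'/g^2=1/(1-\alpha\mathbb Eh^2)$, so $\alpha\mathbb Eh^2<1$. Since $D=z-\alpha\mathbb E[(1+\psi)c/(1-gc)]$, we get
$$D'(z)=1+\frac{\alpha\mathbb E[(1+\psi)h^2]}{1-\alpha\mathbb Eh^2}=\frac{1+\alpha\mathbb E[\psi h^2]}{1-\alpha\mathbb Eh^2}>1.\tag{11}$$
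So $D$ has at most one zero in $(z_+,\infty)$. By Stieltjes inversion, $\nu$ has no mass elsewhere in that interval. If there is such a zero, then $\tilde g$ stays bounded as $z\downarrow z_+$, and $\nu(\{z_+\})=0$.

It follows that a positive $q$ is the mass of a single atom, located at $z_*=\max\operatorname{supp}\nu\ge z_+$. As $z\downarrow z_*$, we have $(z-z_*)\tilde g\to q$ and $-(z-z_*)^2\tilde g'\to q$. Consequently,
$$q_z:=1/D'(z)\to q,\qquad 1-\Phi(g)=g/\tilde g\to\rho(\{z_*\})/q=0 .$$
Equation (11) is equivalent to $\alpha\mathbb E[(1+q_z\psi)h^2]=1-q_z$, and (9) follows. Finally, $(1+q_n\psi)/(1-q_n)\ge1$ gives (10). ∎

For the converse we use the following consequence of [10, Theorems 1.3–1.5].

**Edge confinement.** *Let $\bar T_\mu$ be i.i.d. bounded symmetric $p\times p$ matrices, independent of $B$, with a fixed law not concentrated at zero. Then the largest eigenvalue of $\sum_\mu\bar T_\mu\otimes b_\mu b_\mu^\top$ converges to the upper edge of the limiting spectrum.*

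This is the case of [10] in which the responses are independent of the inputs. Their supercritical alternative would give overlap with a fixed direction, which rotation invariance excludes.

**Lemma 6.** *Suppose $T\preceq\bar cI$ for a constant $\bar c>0$. Suppose that, for some $\gamma\in(0,1/\bar c)$, the variable $h=h(\gamma c)$ satisfies $\alpha\mathbb E\psi h=1$ and $\alpha\mathbb Eh^2<1$. Then*
$$Q_N(pr)\ge m^2-o(1),\qquad m^2=\frac{1-\alpha\mathbb Eh^2}{1+\alpha\mathbb E\psi h^2}>0.$$
*If also $\alpha\mathbb E[h(\gamma T)\otimes(\lambda\lambda^\top-I)]\prec I$, then $Q_N(pp^*)\to m^2$.*

*Proof.* Choose $\gamma_1\in(\gamma,1/\bar c)$ with $\alpha\mathbb Eh(\gamma_1c)^2<1$. Since $|h(\theta c)|$ increases with $\theta$,
$$Z'(\theta)=-\theta^{-2}\big(1-\alpha\mathbb Eh(\theta c)^2\big)<0\qquad\text{for }0<\theta\le\gamma_1 .$$
Near each such $\theta$, the local inverse of $Z$ maps points of the upper half-plane to the lower half-plane. By uniqueness in (5), it equals $g$. As $Z(0+)=\infty$, we conclude that $z_+<Z(\gamma_1)<z_*:=Z(\gamma)$ and $g(z_*)=\gamma$. Thus $D(z_*)=0$, and (11) gives $\nu(\{z_*\})=m^2$.

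We next show that $\lambda_{\max}(A^b)\le Z(\gamma_1)+o(1)$. Let $\varphi_N$ be the density of $\zeta_\mu$ and $\varphi$ the standard Gaussian density. Fix $\varepsilon>0$, and mark sample $\mu$ with probability
$$(1-\varepsilon)\,\mathbf 1\{|\zeta_\mu|\le1/\varepsilon\}\,\varphi(\zeta_\mu)/\varphi_N(\zeta_\mu),$$
which is at most one for large $N$. For a marked sample, obtain $\bar T_\mu$ from $T_\mu$ by raising all eigenvalues below $-1/\varepsilon$ to $-1/\varepsilon$. For an unmarked sample, set $\bar T_\mu=\bar cI$.

The matrices $\bar T_\mu\succeq T_\mu$ are i.i.d. and bounded. Their law does not depend on $N$ and is invariant under signed permutations, which is all that Section A.1 requires. By bounded convergence, their first two moments of $h(\gamma_1c)$ tend to the original ones as $\varepsilon\to0$. The first paragraph then bounds their limiting edge by $Z(\gamma_1)+o_\varepsilon(1)$, and edge confinement proves the claim.

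Fix $z\in(Z(\gamma_1),z_*)$. By interlacing, at most $pr$ eigenvalues of $A$ exceed $z$, with high probability. Their total $\nu_N$-mass tends to $m^2$, which proves the first assertion.

The limit (8) also holds at this real $z$. Indeed, $z$ stays at a positive distance from the spectrum of $A^b$, so the spectral decomposition of $R$ gives
$$\|\Sigma_N(z)-\Sigma_N(z+i\eta)\|\le C\eta\,\|\operatorname{Im}\Sigma_N(z+i)\|.$$
Now assume the extra hypothesis and take $z$ close to $z_*$. The student block of (8) is positive definite, and the teacher block $D(z)I$ is negative definite. By the inertia formula for Schur complements, exactly $pp^*$ eigenvalues of $A$ exceed $z$. ∎

## C Derivation of the Optimal Overlap

Here the activations are quadratic, so $\psi=y-1$. Let $t(s)=-\partial_s\ell(y,s)$ and $n_\lambda=\lambda/|\lambda|$. Then
$$T=t(\hat y)\,I+2\hat y\,t'(\hat y)\,n_\lambda n_\lambda^\top .$$
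Thus $c$ is the *tangential* eigenvalue $t$ with probability $1-1/p$, and the *radial* eigenvalue $t+2\hat yt'$ with probability $1/p$. Faithfulness gives $t\ge0$ on $(0,y)$ and $t\le0$ on $(y,\infty)$.

**Proof of Theorem 1(i).** Let $\gamma$ be admissible and $h=h(\gamma c)$. We claim that, for almost every $y$,
$$\psi\,\mathbb E[h\mid y]\le|\psi|\sqrt{\omega_\bullet(y)\,\mathbb E[h^2\mid y]}.\tag{12}$$

*Case $y>1$.* When $\hat y>y$, the tangential eigenvalue is nonpositive. For a convex loss $t'\le0$, so the radial eigenvalue is nonpositive too. In both classes, therefore, $\mathbb P(h>0\mid y)\le\omega_\bullet(y)$. Cauchy–Schwarz gives (12).

*Case $y<1$.* The radial eigenvalue may have either sign when $\hat y<y$, so we average instead. Using $(sf_p)'=\frac p2(1-s)f_p$ and integrating by parts over $J=[\varepsilon,y-\varepsilon]$,
$$\mathbb E[c\,\mathbf 1_{\hat y\in J}\mid y]=\int_J\Big(t+\frac2p\,st'\Big)f_p\,ds=\frac2p\big[s\,t\,f_p\big]_\varepsilon^{y-\varepsilon}+\int_Js\,t\,f_p\,ds\ \ge\ -\frac2p\,\varepsilon\,t(\varepsilon)f_p(\varepsilon).$$
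The function $t$ is bounded near zero, by assumption if $p=1$ and by admissibility if $p\ge2$. So the right side tends to zero with $\varepsilon$. Since $h$ is bounded and $h\ge\gamma c$, we obtain $\mathbb E[h\mathbf 1_{\hat y<y}\mid y]\ge0$. Hence
$$-\mathbb E[h\mid y]\le-\mathbb E[h\mathbf 1_{\hat y>y}\mid y]\le\sqrt{\mathbb P(\hat y>y\mid y)\,\mathbb E[h^2\mid y]},$$
which is (12).

By (12), for every $\beta>0$,
$$2\psi\,\mathbb E[h\mid y]-\beta\,\mathbb E[h^2\mid y]\le\omega_\bullet\psi^2/\beta.$$
Let $q$ be as in Lemma 5. If $q>0$, apply this inequality in (9) with $\beta=(1+q_n\psi)/(1-q_n)$. This gives $1\le\alpha V_\bullet(q)$, so $q\le q_\bullet(\alpha)$. ∎

**Proof of Theorem 1(iii).** By (i), we may assume that $q=q_\bullet(\alpha)>0$. We treat both classes at once, for later use. Put $\tau=1-1/y$ and
$$T_{\rm c}=\tau\,\mathbf 1\{(y-1)(y-\hat y)>0\}\,I,\qquad T_{\rm f}=T_{\rm c}+\tau\,\mathbf 1\{1<y<\hat y\}\,n_\lambda n_\lambda^\top .$$
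We have $T_\bullet\preceq I$. Given $y$, its random eigenvalue equals $\tau$ with probability $\omega_\bullet(y)$, and zero otherwise. At $\gamma=1-q$,
$$h(\gamma\tau)=\frac{(1-q)\psi}{1+q\psi},\qquad \alpha\mathbb E\psi h=\alpha V_\bullet(q)=1,\qquad \alpha\mathbb E[(1+q\psi)h^2]=1-q .$$
The last identity implies $\alpha\mathbb Eh^2<1$ and $m^2=q$.

The loss (2) has weight exactly $T_{\rm c}$. This weight is scalar and nonincreasing in $\hat y$ for fixed $y$. Therefore
$$\mathbb E[h(\gamma T_{\rm c})\otimes(\lambda\lambda^\top-I)]=\mathbb E[h\cdot(\hat y-1)]\,I\preceq0,$$
and Lemma 6 gives $Q_N(pp^*)\to q$. ∎

**Proof of Theorem 1(ii).** We approximate $T_\bullet$ by the weights of smooth losses $\ell_n(y,s)=\int_s^yt_n(s')\,ds'$.

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For the convex class take
$$t_n(s)=\tau\,\chi\big(n(y-1)(y-s)\big)+\tfrac1n\tanh(y-s).$$
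This function is strictly decreasing and vanishes at $s=y$. Its weight satisfies $T_n\preceq(1+1/n)I$, and $T_n\to T_{\rm c}$ almost surely.

For the faithful class we add a small sawtooth. Choose a smooth function $\beta_n:\mathbb R\to[-1,0]$ that vanishes on $(-\infty,0]$ and near the integers, and is $1$-periodic on $[0,\infty)$. Require $\beta_n'\le1$ everywhere and $\beta_n'=1$ on $[1/n,1-1/n]$. In each period it drops quickly and then rises with slope one. For $y>1$, add to $t_n$ the term
$$\frac{\tau}{n\sqrt s}\,\beta_n\big(n(\sqrt s-\sqrt y)\big).$$
This term is supported on $s>y$ and lies in $[-1/n,0]$, so the loss remains faithful with a unique minimizer. It adds $\tau\beta_n'(n(\sqrt s-\sqrt y))\le1$ to the radial eigenvalue. On any bounded interval of $s>y$, this addition equals $\tau$ outside a set of measure $O(1/n)$. The term containing $\chi$ vanishes for $s>y>1$. Hence $T_n\preceq(1+1/n)I$ still holds, and $T_n\to T_{\rm f}$ in probability.

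In both cases, bounded convergence gives $\Phi_n(\gamma)\to\Phi(\gamma)$ for each $\gamma\in(0,1)$, where $\Phi$ belongs to $T_\bullet$. The function $\Phi$ is strictly increasing, with $\Phi(1-q)=1$. So for large $n$ there are $\gamma_n\to1-q$ with $\Phi_n(\gamma_n)=1$. The other moments in Lemma 6 converge as well. The lemma thus applies to $\ell_n$ for large $n$, with $m_n^2\to q$.

Parts (i) and (ii) give $\alpha_\bullet=1/V_\bullet(0)$, which is (3) and (4). ∎

*Remark.* Condition 3 in the definition of a faithful loss cannot be dropped. For $p=1$ and $y<1$, the loss $(1/y-1)(\sqrt{\hat y}-\sqrt y)^2$ has a cusp at $\lambda=0$ and weight $\tau$ everywhere else. Allowing it would replace $\omega_\bullet(y)$ by $1$ for $y<1$.

## D Large Overparametrization

We prove Theorem 2. Here $\Delta=2/p^*$ and $\mathbb Ey^2=1+\Delta$.

**Faithful and convex losses.** By (3), $\Delta-1/\alpha_{\rm c}=\mathbb E\Lambda(\hat y)$, where
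$$\Lambda(s)=\Big|\int_1^s(y-1)^2f_{p^*}(y)\,dy\Big|.$$
We have $\Lambda(s)\le C|s-1|^3$ for all $s\ge0$, and $\Lambda(s)\sim f_{p^*}(1)|s-1|^3/3$ as $s\to1$. The variables $\sqrt p(\hat y-1)$ converge in law to $\mathcal N(0,2)$ and have bounded fourth moments. Therefore
$$\mathbb E\Lambda(\hat y)\sim\frac{8f_{p^*}(1)}{3\sqrt\pi}\,p^{-3/2}.$$
Dividing by $\Delta^2$ gives the stated constant. The correction in (4) is $O(p^{-5/2})$.

**Lower bound for weighted square losses.** For these losses $c=w(y)(y-S)$. Here $S=\hat y$ with probability $1-1/p$, and $S=3\hat y$ with probability $1/p$.

Suppose that, for each $p$, some such loss is informative at $\alpha_p$. Absorb $\gamma$ into $w$. By (10), there are weights $w_p$ such that
$$\mathbb E\,d_p(y)\le\Delta-\frac1{\alpha_p}+p^{-2},\qquad d_p(y):=\mathbb E\big[\big(h(w_p(y)(y-S))-\psi\big)^2\,\big|\,y\big].$$
Since $S$ takes arbitrarily small values, admissibility gives $0\le w_p(y)\le1/y$ for almost every $y$.

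Fix such a $y\ne1$. Take any subsequence along which $p\,d_p(y)$ is bounded and $w_p(y)$ converges to some $w$. Since $\hat y\to1$, we must have $h(w(y-1))=y-1$, that is, $w=1/y$. The two eigenvalues contribute to $p\,d_p(y)$ as follows.

- The radial eigenvalue contributes at least $(h(1-3/y)-\psi)^2=4y^2/9$ in the limit, by Fatou's lemma.
- For the tangential eigenvalue, the delta method shows that $\sqrt p\,[h(w_p(y-\hat y))-h(w_p(y-1))]$ converges in law to $\mathcal N(0,2y^2)$. A mean squared error is at least the variance, and variance is lower semicontinuous under convergence in law. The contribution is thus at least $2y^2$ in the limit.

Hence $\liminf p\,d_p(y)\ge22y^2/9$. A second use of Fatou's lemma gives $\liminf p(\Delta-1/\alpha_p)\ge22(1+\Delta)/9$, and so
$$\liminf p\Big(\alpha_p-\frac{p^*}2\Big)\ge\frac{22(1+\Delta)}{9\Delta^2}=\frac{11p^*(p^*+2)}{18}.$$

**Upper bound.** For $\ell_a$ we have $T\preceq I$. At $\gamma=1$, the variable $h_1=h(c)=(y-S)/(a+S)$ is square integrable, and $|h(\gamma c)|\le|h_1|$ for $0\le\gamma\le1$.

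Suppose $1/\mathbb E\psi h_1<\alpha<1/\mathbb Eh_1^2$. By continuity, some $\gamma\in(0,1)$ has $\Phi(\gamma)=1$, and Lemma 6 shows that $\ell_a$ is informative.

Take $a=\kappa/p$. From $\mathbb E\hat y^{-j}=\prod_{i=1}^j\frac p{p-2i}$ we obtain
$$\mathbb E\psi h_1=\Delta\,\mathbb E\frac1{a+S}=\Delta\Big(1+\frac{4/3-\kappa}p\Big)+O(p^{-2}),$$
$$\mathbb Eh_1^2=\mathbb E\frac{\Delta+(1-S)^2}{(a+S)^2}=\Delta\Big(1+\frac{46/9-2\kappa}p\Big)+\frac{22}{9p}+O(p^{-2}).$$
The interval of values of $\alpha$ is nonempty for large $p$ whenever $\kappa>\kappa_0=(34+11p^*)/9$. Its left endpoint is $\frac{p^*}2\big(1+\frac{\kappa-4/3}p\big)+O(p^{-2})$. Letting $\kappa\downarrow\kappa_0$ matches the lower bound. ∎

## E Dependence on the Activation

We prove Theorem 3. For a general activation,
$$T=-\tfrac12\,\partial_s\ell\cdot\mathrm{diag}\big(\sigma''(\lambda_k)\big)-\tfrac1{2p}\,\partial_s^2\ell\cdot\sigma'(\lambda)\sigma'(\lambda)^\top,$$
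which is a diagonal matrix plus a matrix of rank at most one. The diagonal part also governs the large-width analysis of a fixed convex loss in [11]. Here we need a bound that is uniform in the loss.

**Part (i).** Define $\phi_\psi(x)=\min\{1,(h(x)-\psi)^2\}$ for $x<1$, and $\phi_\psi(x)=1$ for $x\ge1$. This function has total variation at most $2$. Set
$$d(\psi)=\inf_{\theta\in\mathbb R}\mathbb E_{\lambda_1}\phi_\psi\big(\theta\sigma''(\lambda_1)\big),\qquad \delta=\mathbb E\,d(\psi(y)).$$

Suppose $d(\psi)=0$ for some nonzero $\psi>-1$. Then there are $\theta_n$ with $\theta_n\sigma''(\lambda_1)\to\psi/(1+\psi)\ne0$ almost surely. Taking ratios at two points shows that $\sigma''$ is constant almost everywhere, hence everywhere. This is excluded. Since $\Delta>0$, it follows that $\delta>0$.

Let $\mathcal D_p$ be the Kolmogorov distance between the empirical law of the $\sigma''(\lambda_k)$ and their common law. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\mathcal D_p\le\sqrt{\pi/(2p)}$. A rank-one perturbation moves the eigenvalue distribution of a $p\times p$ matrix by at most $1/p$ in the same distance. So for every $y$, $\lambda$, $\gamma$ and every loss, the eigenvalues $c_k$ of $T$ satisfy
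$$\frac1p\sum_k\phi_\psi(\gamma c_k)\ge d(\psi)-2\mathcal D_p-\frac2p .$$
This bound holds simultaneously for all values of the scalar $\partial_s\ell$, so the dependence of that scalar on $\lambda$ does not matter. Taking expectations gives $\mathbb E(h(\gamma c)-\psi)^2\ge\delta-5/\sqrt p$ for every admissible $\gamma$. Now apply (10).

**Part (ii).** The label determines $u^2$, so $\psi=u^2-1$ and $\Delta=2$. The rank of $T$ is at most $1+\#\{k:|\lambda_k|<\varepsilon\}$. Hence $\mathbb P(c\ne0\mid y)\le1/p+\varepsilon$, and
$$\Delta-\mathbb E\big(h(\gamma c)-\psi\big)^2\le\mathbb E[\psi^2\mathbf 1_{c\ne0}]\le2(1/p+\varepsilon).$$
The lower bound follows from (10).

For $p=1$, write $\sigma(x)=\vartheta(x^2)$, where $\vartheta$ is a smooth increasing diffeomorphism of $[0,\infty)$. Let $\ell_n$ be the faithful losses of Appendix C. Then $\ell_n(\vartheta^{-1}(y),\vartheta^{-1}(\hat y))$ is faithful and smooth in $\hat y$, and it defines the same function of the weights as $\ell_n$ does in the quadratic model. By Theorem 1(ii), one of these losses is informative at each $\alpha>\alpha_{\rm f}=0.5237\ldots$ ∎
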